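# The $\mathcal V$-Information Growth Bound: A Shorter Proof via Constant Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathcal V$-Information Growth (VI-Growth) corrects empirical $\mathcal V$-information by subtracting its value on a sample whose labels are independent of its inputs. The main theorem of Ghosh and Motani (2025) says that, with high probability, VI-Growth exceeds the true $\mathcal V$-information by at most a complexity-free deviation term. We give a short, self-contained proof with the same constant. The original argument identifies the large-sample limit of the subtracted term. We replace that analysis by a comparison with a predictor that ignores its input. The original argument also takes a second limit without justification: that of the optimal training loss on the real data. We keep the error in this limit explicit, prove that it vanishes under the original hypotheses and for standard families, and show that it cannot be omitted in general.

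## 1 INTRODUCTION

Let $X$ be a continuous random variable, $Y$ a discrete one, and $S$ a dataset of $m$ independent draws from $P_{XY}$. The $\mathcal V$-information $I_{\mathcal V}(X\to Y)$ of Xu et al. (2020) is the log-loss that a family $\mathcal V$ of predictors saves by observing $X$. Estimating it from $S$ is delicate, because optimal training loss is biased downwards (Mak et al., 1999). Accordingly, the error bound of Xu et al. contains a Rademacher complexity term.

Ghosh and Motani (2025) subtract the estimate obtained on a second dataset $S'$, drawn from $P_XP_Y$. Their Theorem 1 states that the resulting VI-Growth satisfies

$$
I_{\mathcal V}(X\to Y)\ \ge\ \widehat{IG}_{\mathcal V}(X\to Y;S,S')-B\sqrt{\frac{4\log(1/\delta)}{m}} \tag{1}
$$

with probability at least $1-\delta$, where $B$ bounds the log-loss.

Their proof, the only one we know, combines the inequality of McDiarmid (1989) with their property P4, which bounds the mean of VI-Growth. The proof of P4 passes to the limit of the optimal training loss twice, under $P_{XY}$ and under $P_XP_Y$ (their Eq. (16)). It then evaluates the second limit using the independence property of Xu et al. Both limits are consistency statements about empirical risk minimization, and neither is proved there.

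We observe that the asymptotic analysis under $P_XP_Y$ is unnecessary. A constant predictor bounds the training loss on $S'$ at every sample size, and in the direction that (1) requires.

**Contributions:**

1. We prove (1) without the limit under $P_XP_Y$, the independence property, or any of the properties P1–P5 of Ghosh and Motani. The proof (Appendix C) also derives the concentration bound it needs.
2. We account exactly for the remaining limit. Its error is zero under the original hypotheses, for compactly parametrized networks, and for families of vanishing Rademacher complexity.
3. We give one example in which the discarded limit is false while our proof applies, and another showing that the remaining error cannot be ignored.

## 2 BACKGROUND

### 2.1 $\mathcal V$-Information and VI-Growth

The first two definitions are due to Xu et al. (2020), and the third to Ghosh and Motani (2025).

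**Definition 1 (Predictive Family).** A predictor $f$ assigns a distribution $f[x]$ on $\mathcal Y$ to each $x\in\mathcal X\cup\{\varnothing\}$. A nonempty set $\mathcal V$ of predictors is a *predictive family* if, for every distribution $q$ that one of its members outputs, it contains the constant predictor with value $q$. We write $\ell_f(x,y)=-\log f[x](y)$.

**Definition 2 ($\mathcal V$-Information).** Set

$$
H_{\mathcal V}(Y|X)=\inf_{f\in\mathcal V}\mathbb E\,\ell_f(X,Y),\qquad
H_{\mathcal V}(Y)=\inf_{f\in\mathcal V}\mathbb E\,\ell_f(\varnothing,Y),
$$

and $I_{\mathcal V}=I_{\mathcal V}(X\to Y)=H_{\mathcal V}(Y)-H_{\mathcal V}(Y|X)$. For a finite list $T$ of input–label pairs, set

$$
L(T)=\inf_{f\in\mathcal V}\sum_{(x,y)\in T}\ell_f(x,y),\qquad
L_\varnothing(T)=\inf_{f\in\mathcal V}\sum_{(x,y)\in T}\ell_f(\varnothing,y).
$$

The *empirical $\mathcal V$-information* is $\widehat I_{\mathcal V}(T)=(L_\varnothing(T)-L(T))/|T|$.

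**Definition 3 (VI-Growth).** For independent samples $S\sim P_{XY}^m$ and $S'\sim(P_XP_Y)^m$,

$$
\widehat{IG}_{\mathcal V}=\widehat{IG}_{\mathcal V}(X\to Y;S,S')=\widehat I_{\mathcal V}(S)-\widehat I_{\mathcal V}(S').
$$

### 2.2 Assumptions

As in the original work, losses and their empirical infima are taken to be measurable. Throughout, $\mathcal V$ is **bounded**: $\log f[x](y)\in[-B,B]$ for all $f\in\mathcal V$, $x\in\mathcal X$ and $y\in\mathcal Y$. Definition 1 extends this bound to $x=\varnothing$. Since probabilities are at most one,

$$
0\le \ell_f(x,y)\le B\qquad\text{for all }x\in\mathcal X\cup\{\varnothing\}. \tag{2}
$$

Ghosh and Motani make two further standing assumptions. The first is that $\mathcal V$ is **null-complete**, meaning that every distribution on $\mathcal Y$ occurs as some $f[\varnothing]$. The second is their Definition 5, which we state in the form explained in their Section 5.1.

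**Definition 4 (P-Progressive Family).** For $S_n\sim P_{XY}^n$ and $S_n'\sim(P_XP_Y)^n$, let

$$
h_n=\tfrac1n\,\mathbb E L(S_n),\qquad h_n'=\tfrac1n\,\mathbb E L(S_n'),\qquad g_n=h_n'-h_n.
$$

The family is *P-progressive* if $g_n$ is nondecreasing in $n$.

## 3 THE PROPOSED ARGUMENT

### 3.1 Motivation

The proof rests on two observations.

1. **Ignoring the input:** Constant predictors belong to $\mathcal V$, so $h_n'\le H_{\mathcal V}(Y)$ for every $n$. Hence $g_m\le g_n\le H_{\mathcal V}(Y)-h_n$ for $n\ge m$, and the limit of $h_n'$ never enters. The same comparison underlies the non-negativity of $\mathcal V$-information in Xu et al. (2020).

2. **Deleting a point:** Removing one point lowers each of $L$ and $L_\varnothing$ by an amount in $[0,B]$, so their difference moves by at most $B$. This gives the constant in (1). The passage from such a bound to a tail bound is the classical argument of Hoeffding (1963), Azuma (1967) and McDiarmid (1989), which we write out.

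### 3.2 The Fitting Gap

After the first observation, only $h_n$ remains. We name its limiting error.

**Definition 5 (Fitting Gap).** $\displaystyle\gamma_{\mathcal V}=H_{\mathcal V}(Y|X)-\limsup_{n\to\infty}h_n$.

## 4 THEORETICAL RESULTS

### 4.1 Properties of the Fitting Gap

The following properties identify families with zero gap. Only Q2 is needed to recover the published statement.

**Q1 (Consistency)** Always $\gamma_{\mathcal V}\ge0$. Equality holds if $L(S_n)/n\to H_{\mathcal V}(Y|X)$ in probability, or if $h_n\to H_{\mathcal V}(Y|X)$.

**Q2 (Null-Completeness)** If $\mathcal V$ is null-complete, then $\gamma_{\mathcal V}=0$.

**Q3 (Compact Parameters)** Suppose that $\mathcal V=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact metric space and each map $\theta\mapsto f_\theta[x](y)$ is continuous. Then $\gamma_{\mathcal V}=0$.

**Q4 (Vanishing Complexity)** Let $\mathcal R_n=\mathbb E\sup_{f\in\mathcal V}\frac1n\sum_{i=1}^n\sigma_i\ell_f(X_i,Y_i)$, with independent uniform signs $\sigma_i$. If $\mathcal R_n\to0$, then $\gamma_{\mathcal V}=0$.

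For example, Q3 covers a network with continuous activations, weights in a compact set and output probabilities at least $e^{-B}$, together with all constant predictors obeying the same floor.

### 4.2 The Lower Bound

**Theorem 1.** *Let $\mathcal V$ be bounded and P-progressive, let $m\ge1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
I_{\mathcal V}+\gamma_{\mathcal V}\ \ge\ \widehat{IG}_{\mathcal V}-B\sqrt{\frac{4\log(1/\delta)}{m}}. \tag{3}
$$

*In particular, (1) holds under the hypotheses of Ghosh and Motani, and more generally whenever $\gamma_{\mathcal V}=0$.*

**Remark 1.** Read literally, the published hypotheses are degenerate. A null-complete family predicts point masses, which contradicts (2) unless there is only one label. The natural repair is to require only those null predictions that respect (2). Theorem 1 covers this reading too, since the limit $h_n\to H_{\mathcal V}(Y|X)$ used in the original proof gives $\gamma_{\mathcal V}=0$. Without some such condition, the repaired statement is false (Section 5).

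The bound for ordered VI-Growth follows, and it involves the gap of the largest family only.

**Corollary 1.1.** *Let $\mathcal V_1\subset\dots\subset\mathcal V_k=\mathcal V$ be bounded, P-progressive predictive families with the same value of $H_{\mathcal V_j}(Y)$, as is the case when they have the same null predictions. With probability at least $1-\delta$,*

$$
I_{\mathcal V}+\gamma_{\mathcal V}\ \ge\ \max_j\widehat{IG}_{\mathcal V_j}-B\sqrt{\frac{4\log(k/\delta)}{m}}.
$$

The same proof reaches every bounded, P-progressive family for which the conclusion (1) is true.

**Corollary 1.2.** *For bounded, P-progressive $\mathcal V$, inequality (1) holds with probability at least $1-\delta$ for all $m$ and $\delta$ if and only if $\lim_n g_n\le I_{\mathcal V}$. In particular, it holds if $\widehat{IG}_{\mathcal V}\to I_{\mathcal V}$ in probability, as property P2 of Ghosh and Motani asserts.*

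## 5 EXAMPLES

Two families separate the roles of the two original limits. Both memorize finite sets, a classical way to defeat uniform convergence in the sense of Vapnik and Chervonenkis (1971).

Fix an integer $c\ge2$. Let $X$ be uniform on $[0,c)$ and let $Y=\lfloor X\rfloor$. Let $\Delta$ be the set of distributions on $\{0,\dots,c-1\}$ with all masses at least $1/(2c)$. Let $q_j\in\Delta$ give label $j$ the largest possible mass, $a=(c+1)/(2c)$.

For $q\in\Delta$ and finite $A\subset[0,c)$, let $f_{q,A}$ output $q_{\lfloor x\rfloor}$ at $x\in A$, and $q$ at every other input, including $\varnothing$. Let $\mathcal M$ consist of all the $f_{q,A}$. Let $\mathcal M^+=\mathcal M\cup\{f^*\}$, where $f^*[x]=q_{\lfloor x\rfloor}$ on all of $[0,c)$ and $f^*[\varnothing]$ is uniform.

**Proposition 1.** *Both sets are P-progressive predictive families, bounded with $B=\log(2c)$, and both contain every null prediction allowed by this bound. With $\kappa=\log\frac{c+1}{2}$ and limits taken in probability, they have the following values.*

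| Family | $I_{\mathcal V}$ | $\gamma_{\mathcal V}$ | $H_{\mathcal V}(Y)-\lim h_n'$ | $\lim\widehat{IG}_{\mathcal V}$ |
|---|---|---|---|---|
| $\mathcal M$ | $0$ | $\kappa$ | $\kappa/c$ | $(1-1/c)\kappa$ |
| $\mathcal M^+$ | $\kappa$ | $0$ | $\kappa/c$ | $(1-1/c)\kappa$ |

**The discarded limit is unnecessary.** For $\mathcal M^+$, the limit $h_n'\to H_{\mathcal V}(Y)$ in the original proof is false, and so is P2. Theorem 1 still gives (1).

**The gap cannot be omitted.** For $\mathcal M$ and any fixed $\delta$, inequality (1) fails with probability tending to one. Taking $c$ large shows that $\gamma_{\mathcal V}$ in (3) cannot be multiplied by any universal constant below one.

## 6 REFLECTIONS

The division of the proof into a mean bound and a deviation bound is that of Ghosh and Motani, and the concentration technique is classical. The simplification lies in the mean bound, where one constant predictor replaces a consistency statement and the independence property. Proposition 1 shows that the consistency statement is not being used implicitly, since the proof works where that statement is false.

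Two limitations are shared with the original theorem. P-progressiveness remains an assumption. Also, $S'$ must be independent of $S$, so neither proof covers the practical variant that obtains $S'$ by permuting the labels of $S$.

## A Summary of the Appendices

Appendix B proves Q1–Q4, Appendix C proves the theorem and its corollaries, and Appendix D verifies the examples. The proof of (3) uses only the definitions and (2), and can be read on its own.

## B Proofs of Fitting Gap Properties

**Q1 (Consistency).** *Proof.* The expectation of an infimum is at most the infimum of the expectations, so $h_n\le H_{\mathcal V}(Y|X)$. The equality cases follow from Definition 5 and bounded convergence. □

**Q2 (Null-Completeness).** *Proof.* With two or more labels, a point-mass null prediction has infinite loss at some label, contradicting (2). With one label every loss is zero, so $\gamma_{\mathcal V}=0$. □

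**Q3 (Compact Parameters).** *Proof.* We use the covering argument of Wald (1949). Write $\ell_\theta=\ell_{f_\theta}$, $S_n=(Z_1,\dots,Z_n)$, and

$$
\omega_r(z)=\sup_{d(\theta,\theta')<r}|\ell_\theta(z)-\ell_{\theta'}(z)|.
$$

This function is measurable, since a countable dense set of parameters suffices. It is at most $B$, and it tends pointwise to zero as $r\to0$ by uniform continuity. Thus $\mathbb E\omega_r(Z_1)\to0$.

Cover $\Theta$ by finitely many open $r$-balls, with centers $\theta_1,\dots,\theta_N$. Then

$$
\frac{L(S_n)}n\ \ge\ \min_{j\le N}\frac1n\sum_{i=1}^n\ell_{\theta_j}(Z_i)-\frac1n\sum_{i=1}^n\omega_r(Z_i).
$$

The law of large numbers and bounded convergence give $\liminf_n h_n\ge H_{\mathcal V}(Y|X)-\mathbb E\omega_r(Z_1)$. Let $r\to0$ and use Q1. □

**Q4 (Vanishing Complexity).** *Proof.* We have

$$
0\le H_{\mathcal V}(Y|X)-h_n\le\mathbb E\sup_{f\in\mathcal V}\Big(\mathbb E\ell_f(X,Y)-\frac1n\sum_{i=1}^n\ell_f(X_i,Y_i)\Big)\le2\mathcal R_n.
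$$

The last step is the symmetrization inequality (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). □

## C Proofs of Theoretical Results

**Theorem 1.** *For bounded, P-progressive $\mathcal V$, with probability at least $1-\delta$,*

$$
I_{\mathcal V}+\gamma_{\mathcal V}\ge\widehat{IG}_{\mathcal V}-B\sqrt{4\log(1/\delta)/m}.
$$

*Proof.* If $B=0$, all terms vanish, so assume $B>0$. Put

$$
W=m\,\widehat{IG}_{\mathcal V}=L_\varnothing(S)-L(S)-L_\varnothing(S')+L(S').
$$

*The mean.* The labels of $S$ and $S'$ have the same law, so the $L_\varnothing$ terms cancel in expectation and $\mathbb EW=mg_m$, as Ghosh and Motani also observe. Every null prediction is available as a constant predictor, so $L(S_n')\le\sum_{(x,y)\in S_n'}\ell_f(\varnothing,y)$ for each $f$. Taking expectations and then the infimum over $f$ gives $h_n'\le H_{\mathcal V}(Y)$. Therefore

$$
g_m\le g_n\le H_{\mathcal V}(Y)-h_n\qquad\text{for all }n\ge m, \tag{4}
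$$

and hence $g_m\le I_{\mathcal V}+\gamma_{\mathcal V}$.

*The deviation.* List the points of $S$ and $S'$ as $Z_1,\dots,Z_{2m}$. Let $W^{(i)}$ be the four-term expression for $W$ with $Z_i$ deleted. By (2), the deletion lowers two of the four infima by amounts in $[0,B]$ and leaves the others unchanged. Those two have opposite signs in $W$, so $|W-W^{(i)}|\le B$.

Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_i$, and put $D_i=\mathbb E_i[W-W^{(i)}]\in[-B,B]$. By independence, $\mathbb E_iW^{(i)}=\mathbb E_{i-1}W^{(i)}$. Thus $D_i-\mathbb E_{i-1}D_i=\mathbb E_iW-\mathbb E_{i-1}W$, and

$$
W-\mathbb EW=\sum_{i=1}^{2m}(D_i-\mathbb E_{i-1}D_i).
$$

The function $\psi_i(\lambda)=\log\mathbb E_{i-1}e^{\lambda(D_i-\mathbb E_{i-1}D_i)}$ has $\psi_i(0)=\psi_i'(0)=0$. Its second derivative is the variance of $D_i$ under the conditional law reweighted by $e^{\lambda D_i}$, which is at most $B^2$. So $\psi_i(\lambda)\le\lambda^2B^2/2$ for all real $\lambda$.

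Applying this successively for $i=2m,\dots,1$ gives $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{m\lambda^2B^2}$. For $t>0$ and either sign, Markov's inequality with $\lambda=\pm t/(2B^2)$ yields

$$
\Pr\big(\pm(\widehat{IG}_{\mathcal V}-g_m)>t\big)\le e^{-mt^2/(4B^2)}. \tag{5}
$$

Take the plus sign and $t=B\sqrt{4\log(1/\delta)/m}$. Together with the bound on $g_m$, this proves (3). Under the hypotheses of Ghosh and Motani, $\gamma_{\mathcal V}=0$ by Q2, and (3) is (1). □

**Corollary 1.1.** *Proof.* Since $\mathcal V_j\subset\mathcal V$, we have $h_n(\mathcal V_j)\ge h_n(\mathcal V)$. Applying (4) to $\mathcal V_j$ gives $g_m(\mathcal V_j)\le H_{\mathcal V}(Y)-h_n(\mathcal V)$ for all $n\ge m$. Hence $g_m(\mathcal V_j)\le I_{\mathcal V}+\gamma_{\mathcal V}$. Apply (5) to each family with failure probability $\delta/k$, and take a union bound. □

**Corollary 1.2.** *Proof.* The sequence $g_n$ is bounded and nondecreasing, so it has a limit $g$. If $g\le I_{\mathcal V}$, then $g_m\le I_{\mathcal V}$ for every $m$, and (5) gives (1).

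In every case, (5) shows that $\widehat{IG}_{\mathcal V}\to g$ in probability. If $g>I_{\mathcal V}$, the probability of (1) therefore tends to zero for fixed $\delta$. Finally, if $\widehat{IG}_{\mathcal V}\to I_{\mathcal V}$ in probability, then $g=I_{\mathcal V}$. □

## D Verification of the Examples

**Proposition 1.** *Proof.* Both sets take their values in $\Delta$ and contain all constants from $\Delta$. They are therefore bounded predictive families with all allowed null predictions. On any finite sample, $f^*$ agrees with a member of $\mathcal M$, so the two families have identical empirical quantities.

*Population values.* The labels are uniform and the uniform distribution lies in $\Delta$. Hence $H_{\mathcal V}(Y)=\log c$ for both families. Finite sets have probability zero, so $H_{\mathcal M}(Y|X)=\log c$. The predictor $f^*$ attains the smallest possible loss, so $H_{\mathcal M^+}(Y|X)=\log(1/a)$.

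Memorizing the inputs of $S_n$ gives $L(S_n)/n=h_n=\log(1/a)$. Since $\log(ca)=\kappa$, the values of $I_{\mathcal V}$ and $\gamma_{\mathcal V}$ follow.

*P-progressiveness.* As $h_n$ is constant, it suffices to show that $h_n'\ge h_{n-1}'$ for $n\ge2$. We use the argument of Mak et al. (1999). A predictor's average loss on $n$ points is the mean of its $n$ leave-one-out averages. The infimum of this mean is at least the mean of the infima. Taking expectations proves the claim.

*Limits.* The inputs of $S_n'$ are almost surely distinct. Call $(x,y)$ *matched* if $y=\lfloor x\rfloor$. Memorization gives a matched point the smallest possible loss and an unmatched point the largest. So for every $q$, it is optimal to memorize exactly the matched points.

Let $u$ be the fraction of points that are matched, and let $p_y$ be the fraction that are unmatched and have label $y$. Then

$$
\frac{L(S_n')}{n}=u\log\frac1a+\min_{q\in\Delta}\sum_y p_y\log\frac1{q(y)}.
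$$

By the law of large numbers, $u\to1/c$ and $p_y\to(1-1/c)/c$. The minimum is $B$-Lipschitz in $p$ for the $\ell_1$ norm, and at the limiting $p$ it is attained by the uniform distribution. Hence

$$
\frac{L(S_n')}{n}\to\frac1c\log\frac1a+\Big(1-\frac1c\Big)\log c=\log c-\frac\kappa c.
$$

Bounded convergence gives the same limit for $h_n'$. The same continuity argument shows that $L_\varnothing(S_n)/n$ and $L_\varnothing(S_n')/n$ both tend to $\log c$. Therefore $\widehat{IG}_{\mathcal V}\to\log c-\kappa/c-\log(1/a)=(1-1/c)\kappa$. □
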